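\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\q}{\widehat{q}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\Krob}{K^{*}_{\mathrm{rob}}}
\newcommand{\Ddom}{\Delta_{\mathrm{dom}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of the Regret Bound for Conformal Robust Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

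\begin{document}

\maketitle

\begin{abstract}
When the dynamics of a linear system are predicted from its design parameters, a controller can be protected from prediction error by optimizing its worst-case cost over a conformal ball. Patel, Rayan, and Tewari bound the regret of this controller, with probability at least $1-\alpha$, by $2L\q+\Ddom$. Here $\q$ is the radius of the ball, $L$ is a Lipschitz constant of the cost, and $\Ddom$ is the price of stabilizing the whole ball. Their argument, however, uses an eigenvalue perturbation theorem and four separate gradient estimates. We instead derive the result from one convolution inequality, which treats continuous and discrete time, deterministic and stochastic dynamics, and finite and infinite horizons together. One clause of the original theorem needs correction: it asserts that $\Ddom=0$ when $\q$ is below a stability margin $r$, and this fails for scalar systems. We prove the clause under the condition $2\q<r$ and show that the factor $2$ is optimal.
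\end{abstract}

\section{Introduction}

In control co-design, a controller is chosen for a system that has not yet been built, so the dynamics are known only through a prediction. \citet{prt} address this for linear quadratic regulators (LQRs) by surrounding the prediction with a conformal ball and minimizing the worst-case cost over it. Their main result bounds the regret of this controller on the true system. It appears as their Theorems 3.4 and 3.5, with discrete-time and finite-horizon versions in their Appendices B--D.\footnote{We refer to the version of that paper in which the bound reads $2L\q+\Ddom$. Its results on noisy calibration data and on policy gradient convergence are separate from the regret theorem, and we neither use nor discuss them.}

Most of the original proof is spent showing that the cost is Lipschitz in the dynamics. This is done four times, each time by differentiating the cost and estimating the resulting series or integral. A separate argument, based on the theorem of \citet{bauer}, determines when the optimal controller stabilizes the whole ball.

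We observe that both tasks are settled by the variation-of-constants formula. Taking norms in that formula controls the change in the cost. Dividing the same inequality by a product of two norms shows that
\[
\mu(M):=\Big(\int_0^\infty\|e^{Mt}\|\,dt\Big)^{-1}
\]
is a $1$-Lipschitz function of $M$, and likewise in discrete time. Since $\mu$ is positive exactly on the stable matrices, this gives both a stability margin and constants that are uniform over the ball. This note makes three contributions:
\begin{itemize}
\item Proving the regret inequality in all of its settings by one self-contained argument, with the original factor $2$ and probability $1-\alpha$, under an assumption implied by the original ones.
\item Showing that the condition stated for $\Ddom=0$ is insufficient, and proving a corrected condition with the optimal constant. This is the only clause of the theorem that we do not prove as printed.
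\item Reducing $L$ to the Lipschitz constant at a single controller, which yields a closed-form regret bound. This matters because a constant common to all admissible controllers can be infinite.
\end{itemize}

\section{Background}

\subsection{Conformal Prediction}
Let $f(\theta)$ predict a matrix $C$ from a design $\theta$, and let $\|\cdot\|$ be the operator norm. Split conformal prediction takes $\q$ to be a suitable quantile of the errors $\|f(\theta)-C\|$ on held-out data \citep{shafer}. Under exchangeability, the ball $\cU(\theta):=\{\Ch:\|\Ch-f(\theta)\|\le\q\}$ satisfies
\begin{equation}\label{eq:coverage}
\cP_{\Theta,C}\big(C\in\cU(\Theta)\big)\ge1-\alpha .
\end{equation}
As in \citet{prt}, we take $\q<\infty$ and treat \eqref{eq:coverage} as a hypothesis.

\subsection{Linear Systems}\label{sec:linear}
We use one notation for $\dot x=Mx+w$ and $x_{t+1}=Mx_t+w_t$. In continuous time, set $\iota:=0$ and $\Phi_M(t):=e^{Mt}$. In discrete time, set $\iota:=1$ and $\Phi_M(t):=M^t$, and read $\int_0^t$ as $\sum_{s=0}^{t-1}$. For a matrix-valued function of time, write
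\[
\|F\|_1:=\int_0^\infty\|F(t)\|\,dt,\qquad \|F\|_\infty:=\sup_{t\ge0}\|F(t)\| .
\]

The matrix $M$ is \emph{stable} if all of its eigenvalues satisfy $\operatorname{Re}\lambda<0$ in continuous time, or $|\lambda|<1$ in discrete time. If $M$ is stable, $\Phi_M$ decays exponentially, by the Jordan form. Otherwise, an eigenvector shows that $\|\Phi_M(t)\|\ge1$ for all $t$. Hence, with $1/\infty=0$,
\begin{equation}\label{eq:mu}
\mu(M):=1/\|\Phi_M\|_1\quad\text{is positive if and only if $M$ is stable.}
\end{equation}

The noise $w$ is centered, white, and independent of $x(0)$, with covariance or spectral density $\Sigma$. Deterministic dynamics have $\Sigma=0$. With $X_0:=\mathbb{E}[x(0)x(0)^\top]$, the standard second-moment formula \citep[see, e.g.,][]{sarkka} is
\begin{equation}\label{eq:moment}
\mathbb{E}[x(t)x(t)^\top]=\Phi_M(t)X_0\Phi_M(t)^\top+\int_0^t\Phi_M(s)\Sigma\,\Phi_M(s)^\top ds .
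\end{equation}

\section{Methodology}

We set up the problem in Section~\ref{sec:problem}, state the regret theorem in Section~\ref{sec:regret}, and explain the correction in Section~\ref{sec:sharp}. The complete proof of the theorem is in Appendices~\ref{app:lemma} and~\ref{app:regret}.

\subsection{Problem Formulation}\label{sec:problem}
Let $C=[A,B]\in\mathbb{R}^{n\times(n+m)}$. The feedback $u=-Kx$ gives the closed-loop matrix $A-BK=CW_K$, where $W_K:=[I,\,-K^\top]^\top$. For measurable weights $Q(t),R(t)\succeq0$, its cost is
\[
J(K,C):=\mathbb{E}\int_0^\infty x(t)^\top S_K(t)\,x(t)\,dt,\qquad S_K(t):=Q(t)+K^\top R(t)K .
\]
A finite horizon corresponds to weights that vanish after some time.

Let $\cK(C)$ be the set of gains $K$ for which $CW_K$ is stable. Abbreviate $\cU:=\cU(\theta)$, and put $\cK(\cU):=\bigcap_{\Ch\in\cU}\cK(\Ch)$ and $\phi(K):=\sup_{\Ch\in\cU}J(K,\Ch)$. The optimal and robust gains are
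\[
K^*\in\argmin_{K\in\cK(C)}J(K,C),\qquad \Krob\in\argmin_{K\in\cK(\cU)}\phi(K).
\]
As in the original, each is assumed to exist in any statement that involves it. For $C\in\cU$, the \emph{regret} and the \emph{domain gap} are
\[
\cR(\theta,C):=J(\Krob,C)-J(K^*,C),\qquad
\Ddom(\theta,C):=\inf_{K\in\cK(\cU)}J(K,C)-J(K^*,C).
\]
The latter is the ``universal stabilization cost'' in Appendix A of \citet{prt}. Finally, for $K\in\cK(\cU)$, let $L(K)$ be the least Lipschitz constant of $J(K,\cdot)$ on $\cU$ in the operator norm.

\subsection{Regret Guarantee}\label{sec:regret}
We require the weights to be bounded and, when there is noise, integrable.

\begin{assumption}\label{as:weights}
For each $K\in\cK(\cU)$, $D(K):=\tr(X_0)\|S_K\|_\infty+\tr(\Sigma)\|S_K\|_1<\infty$, where $0\cdot\infty=0$.
\end{assumption}

This covers every setting of \citet{prt}. Their deterministic theorems have $\Sigma=0$ and constant weights, and their stochastic theorems assume $\|S_K(t)\|\le\beta_1e^{-\alpha_1t}$ with $\alpha_1>0$. We keep their definition of the margin.

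\begin{definition}\label{def:margin}
Suppose that $CW_{K^*}=V\operatorname{diag}(\lambda_1,\dots,\lambda_n)V^{-1}$, and let $\kappa:=\|V\|\|V^{-1}\|$. Let $\gamma:=\min_i(-\operatorname{Re}\lambda_i)$ in continuous time and $\gamma:=\min_i(1-|\lambda_i|)$ in discrete time. The \emph{margin} is $r:=\gamma/(\kappa\|W_{K^*}\|)$.
\end{definition}

Diagonalizability is needed only in statements that mention $r$.

\begin{theorem}[All settings]\label{thm:main}
Under Assumption~\ref{as:weights}, the following hold whenever $C\in\cU(\theta)$.
\begin{enumerate}
\item[(i)] For every $K\in\cK(\cU)$, the constant $L(K)$ is finite.
\item[(ii)] For every $K\in\cK(\cU)$, we have $0\le\cR(\theta,C)\le2L(K)\q+J(K,C)-J(K^*,C)$.
\item[(iii)] If $\q+\|C-f(\theta)\|<r$, and in particular if $2\q<r$, then $K^*\in\cK(\cU)$ and $\Ddom(\theta,C)=0$.
\end{enumerate}
Consequently, under \eqref{eq:coverage},
\begin{equation}\label{eq:main}
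\cP_{\Theta,C}\big(0\le\cR(\Theta,C)\le2L\q+\Ddom(\Theta,C)\big)\ge1-\alpha,
\end{equation}
where $L:=\sup_{K\in\cK(\cU)}L(K)$. If some $K^\circ$ attains the infimum in $\Ddom$, then $L$ may be replaced by $L(K^\circ)$.
\end{theorem}

Inequality \eqref{eq:main} is the original bound, with $L$ common to all gains as in Lemma A.2 of \citet{prt}. Intuitively, the robust gain does at least as well in the worst case as any competitor $K$, and the worst case for $K$ is within $2L(K)\q$ of its true cost. Only the competitor's Lipschitz constant enters. Choosing $K^*$ as the competitor gives a bound in closed form.

\begin{corollary}\label{cor:explicit}
Under Assumption~\ref{as:weights}, if $C\in\cU(\theta)$ and $2\q<r$, then
\[
\cR(\theta,C)\le\frac{4\kappa\,D(K^*)\,\q}{\|W_{K^*}\|\,(r-2\q)^2}.
\]
\end{corollary}

\subsection{Sharpness of the Margin Condition}\label{sec:sharp}
The original theorem asserts that $\Ddom=0$ whenever $\q<r$. Its proof places every $\Ch\in\cU$ within $\q$ of $C$. The ball, however, is centered at $f(\theta)$, so this distance can be $2\q$. The next result, proved in Appendix~\ref{app:sharp}, shows that no other argument can recover the lost factor.

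\begin{proposition}\label{prop:sharp}
In either time domain, with or without noise, and for either kind of horizon, there is a scalar problem with $r=1$ that satisfies Assumption~\ref{as:weights} and has the following properties.
\begin{enumerate}
\item[(a)] For each $\q\in(\frac12,\frac35]$, some predictor has coverage one and $0<\Ddom<\infty$.
\item[(b)] For $\q=\frac12$, some predictor has coverage one and $\cK(\cU)=\emptyset$.
\end{enumerate}
In the deterministic infinite-horizon cases of (a), both $K^*$ and $\Krob$ exist, and $\sup_{K\in\cK(\cU)}L(K)=\infty$.
\end{proposition}

The deterministic infinite-horizon cases of (a) meet all hypotheses of Theorems 3.4 and B.1 of \citet{prt}, so they refute the last sentence of those theorems. In the condition $2\q<r$, part (a) shows that the constant cannot be lowered, and part (b) shows that the inequality must be strict.

\section{Related Works}

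Earlier work relevant to the proof falls into two groups. The first bounds the suboptimality of robust decisions. \citet{johnstone} used conformal regions as uncertainty sets, and \citet[Lemma 3.1]{cpo} bounded the resulting gap by a Lipschitz constant times the diameter of the region. \citet{prt} brought this plan to control. The formulation, the domain gap, the margin $r$, and the reduction to the coverage event are theirs, and we know of no other proof of their theorem. Our part (ii) is their comparison argument, applied to one gain at a time. Using the true optimal controller as the competitor is also the idea behind the suboptimality bound of \citet{dean}, which concerns a different robust controller obtained by system level synthesis.

The second group concerns perturbations of stable systems. Bounding $e^{Nt}-e^{Mt}$ by variation of constants is classical \citep{vanloan}. The Lipschitz property of $\mu$ is a quantitative form of the small-gain theorem, and truncating time before taking norms is the usual device in that theory \citep{desoer}. The quantity $\mu(M)$ is a lower bound for the stability radius studied by \citet{hinrichsen}. Sensitivity of quadratic costs has also been studied through Lyapunov equations \citep{hewer,fazel} and in the frequency domain \citep{newton}. We claim no novelty for these tools. The simplification comes from using one of them for every analytic step, in a form that allows time-varying weights.

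\section{Examples}

\subsection{A Positive Domain Gap}
The following controllable instance of the failure in Section~\ref{sec:sharp} can be checked by hand. Take $\dot x=u$, so that $C=[0,1]$, with $Q=R=x(0)=1$. Then $J(k,C)=(1+k^2)/(2k)$ for $k>0$, so $K^*=1$ and $r=1/\sqrt2$. Let $f\equiv[\frac13,\frac23]$ and $\q=\|f-C\|=\sqrt2/3<r$. A gain $k$ stabilizes all of $\cU$ exactly when $1-2k+\sqrt{2+2k^2}<0$, that is, when $k>k_0:=1+\sqrt{3/2}$. Therefore $\Ddom=(k_0-1)^2/(2k_0)\approx0.337$.

\subsection{Explicit Lipschitz Constants}
The appendices of \citet{prt} also give explicit estimates of $L$, which are not part of the theorem statement. We replace them by \eqref{eq:L} below, because they are not valid in general. For example, take deterministic continuous time with $f(\theta)=[-I,0]$, $K=0$, $Q=I$, and $x(0)=(1,\dots,1)^\top$. Since $J(0,[-aI,0])=n/(2a)$, we have $L(0)\ge n/2$ for $0<\q<1$. The two gradient estimates in their Appendix C sum to $\sqrt n/(2(1-\q)^2)$, which is smaller when $n\ge2$ and $\q$ is small.

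\section{Discussion}

The regret theorem rests on one perturbation inequality and one comparison with a competitor. Parts (i) and (ii) use only that $\cU$ is compact, with $2\q$ bounding its diameter. They therefore extend to other score functions, including those with nonconvex regions. It would be useful to find scores adapted to the closed loop, since the operator norm also penalizes errors that have little effect on stability.

\appendix

\section{Perturbation Lemma}\label{app:lemma}

\begin{lemma}\label{lem:perturb}
For all $M,N\in\mathbb{R}^{n\times n}$,
\begin{equation}\label{eq:mulip}
|\mu(N)-\mu(M)|\le\|N-M\| .
\end{equation}
If $M$ and $N$ are stable, then for $p\in\{1,\infty\}$,
\begin{equation}\label{eq:philip}
\|\Phi_N-\Phi_M\|_p\le\frac{\|N-M\|}{\mu(N)}\,\|\Phi_M\|_p .
\end{equation}
\end{lemma}

\begin{proof}
The fundamental theorem of calculus, or telescoping, applied to $s\mapsto\Phi_N(t-s)\Phi_M(s)$ gives
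\[
\Phi_N(t)-\Phi_M(t)=\int_0^t\Phi_N(t-s-\iota)\,(N-M)\,\Phi_M(s)\,ds .
\]
For an integer $T\ge1$, let $\|\cdot\|_{p,T}$ be the norm restricted to $0\le t<T$. Taking norms, and exchanging the two integrals when $p=1$, we get
\[
\|\Phi_N-\Phi_M\|_{p,T}\le\|N-M\|\,\|\Phi_N\|_{1,T}\,\|\Phi_M\|_{p,T}.
\]
Letting $T\to\infty$ proves \eqref{eq:philip}. For $p=1$, the left side is at least $\big|\|\Phi_N\|_{1,T}-\|\Phi_M\|_{1,T}\big|$. Both truncated norms are positive and finite for arbitrary $M,N$, so we may divide by their product:
\[
\left|\frac1{\|\Phi_N\|_{1,T}}-\frac1{\|\Phi_M\|_{1,T}}\right|\le\|N-M\| .
\]
Letting $T\to\infty$ proves \eqref{eq:mulip}.
\end{proof}

\section{Regret Analysis}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i)} For symmetric $S$, $Z\succeq0$, and any square $F,G$, the matrix $GZF^\top-FZG^\top$ is antisymmetric, so
\[
\big|\tr\big(S(GZG^\top-FZF^\top)\big)\big|
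=\big|\tr\big(S(G-F)Z(G+F)^\top\big)\big|
\le\|S\|\,\|G-F\|\,\|G+F\|\tr Z .
\]
Fix $K\in\cK(\cU)$ and $C_1,C_2\in\cU$, and let $M:=C_1W_K$ and $N:=C_2W_K$. The cost is the time integral of $\tr\big(S_K(t)\,\mathbb{E}[x(t)x(t)^\top]\big)$. Applying the trace inequality with $F=0$ to the two terms of \eqref{eq:moment} gives $J(K,C_1)\le D(K)\|\Phi_M\|_1\|\Phi_M\|_\infty<\infty$, and likewise for $C_2$. Now apply it with $F=\Phi_M$ and $G=\Phi_N$. Writing $g(t):=\|\Phi_N(t)-\Phi_M(t)\|\,\|\Phi_N(t)+\Phi_M(t)\|$, we obtain
\begin{align}
|J(K,C_2)-J(K,C_1)|
&\le\int_0^\infty\|S_K(t)\|\Big(\tr(X_0)\,g(t)+\tr(\Sigma)\int_0^tg(s)\,ds\Big)dt\nonumber\\
&\le D(K)\int_0^\infty g(t)\,dt
\;\le\; D(K)\,\frac{\|\Phi_M\|_\infty+\|\Phi_N\|_\infty}{\mu(M)\,\mu(N)}\,\|N-M\|,\label{eq:cost}
\end{align}
where the last step is \eqref{eq:philip} with $p=1$.

By \eqref{eq:mu} and \eqref{eq:mulip}, the function $\Ch\mapsto\mu(\Ch W_K)$ is positive and continuous on the compact set $\cU$. It therefore has a minimum $\mu_K>0$. By \eqref{eq:philip} with $p=\infty$, every $\Ch\in\cU$ satisfies
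\[
\|\Phi_{\Ch W_K}\|_\infty\le h_K:=\Big(1+\frac{2\q\,\|W_K\|}{\mu_K}\Big)\|\Phi_{CW_K}\|_\infty .
\]
Since $\|N-M\|\le\|C_2-C_1\|\|W_K\|$, inequality \eqref{eq:cost} gives
\begin{equation}\label{eq:L}
L(K)\le\frac{2D(K)\,\|W_K\|\,h_K}{\mu_K^2}<\infty .
\end{equation}

\emph{(ii)} For every $K\in\cK(\cU)$,
\begin{equation}\label{eq:chain}
J(K^*,C)\le J(\Krob,C)\le\phi(\Krob)\le\phi(K)\le J(K,C)+2L(K)\q .
\end{equation}
The four steps use, in order, that $\Krob$ stabilizes $C$, that $C\in\cU$, that $\Krob$ minimizes $\phi$, and that $\cU$ has diameter $2\q$. Subtracting $J(K^*,C)$ proves (ii).

\emph{(iii)} Let $W:=W_{K^*}$ and $M:=CW$. Diagonalizing shows that $\|\Phi_M(t)\|$ is at most $\kappa e^{-\gamma t}$ in continuous time and at most $\kappa(1-\gamma)^t$ in discrete time. In both cases $\mu(M)\ge\gamma/\kappa=r\|W\|$. By \eqref{eq:mulip}, every $\Ch\in\cU$ satisfies
\begin{equation}\label{eq:margin}
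\mu(\Ch W)\ge\mu(M)-\|\Ch-C\|\|W\|\ge\big(r-\q-\|C-f(\theta)\|\big)\|W\|>0 .
\end{equation}
Hence $K^*\in\cK(\cU)$ by \eqref{eq:mu}. Since $K^*$ minimizes $J(\cdot,C)$ over the larger set $\cK(C)$, we get $\Ddom=0$.

Finally, in (ii), bound $L(K)$ by $L$ and take the infimum over $K$, or set $K=K^\circ$. This shows that the event in \eqref{eq:main} contains the event in \eqref{eq:coverage}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Keep the notation of (iii), and let $N:=\Ch W$ with $\Ch\in\cU$. Then $\|N-M\|\le2\q\|W\|$ and $\mu(M)\ge r\|W\|$, and \eqref{eq:margin} gives $\mu(N)\ge(r-2\q)\|W\|$. As $\|\Phi_M\|_\infty\le\kappa$, inequality \eqref{eq:philip} shows that both $\|\Phi_M\|_\infty$ and $\|\Phi_N\|_\infty$ are at most $\kappa r/(r-2\q)$. By \eqref{eq:chain} and \eqref{eq:cost},
\[
\cR(\theta,C)\le\phi(K^*)-J(K^*,C)\le D(K^*)\cdot\frac{2\kappa r}{r-2\q}\cdot\frac{2\q\,\|W\|}{r(r-2\q)\|W\|^2},
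\]
which is the stated bound.
\end{proof}

\section{Margin Sharpness Analysis}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $n=m=1$ and $x(0)=1$. Take $Q(t)=R(t)=1$ without noise, and $Q(t)=R(t)=e^{-t}$ with noise. For a finite horizon, set both to zero after time $1$. Let $C:=[\iota-1,\,0]$ with probability one.

The input has no effect on this system, so every gain $k$ stabilizes it, and $J(k,C)=c(1+k^2)$ for some $c\in(0,\infty)$. Thus $K^*=0$ and $\gamma=\kappa=\|W_{K^*}\|=1$, which gives $r=1$. A scalar closed loop is unstable if it is at least $\iota$, and stable if it lies in $(\iota-2,\iota)$.

\emph{(a)} Choose $a\in(1-\q,\frac12)$, put $b:=\sqrt{\q^{\,2}-a^2}$, and let $f\equiv C+[a,b]$. The prediction error always equals $\q$, so $\q$ is the conformal quantile and the coverage is one. For a gain $k$, the closed loops $\Ch W_k$ with $\Ch\in\cU$ fill the interval with endpoints
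\[
e_\pm(k):=\iota-1+a-bk\pm\q\sqrt{1+k^2}.
\]
Since $e_+(0)=\iota-1+a+\q>\iota$, the set $\cK(\cU)$ misses a neighborhood of $0$. On the other hand, $\frac25<a<\frac12$ and $b^2<\frac15$, so
\[
e_+(b/a)=\iota-1+2a<\iota,\qquad e_-(b/a)=\iota-1-2b^2/a>\iota-2 .
\]
Thus $b/a\in\cK(\cU)$, and $\Ddom=c\inf_{k\in\cK(\cU)}k^2$ is positive and finite.

\emph{(b)} Let $f\equiv C+[\frac12,0]$. The ball contains $C$ and also $[\iota,0]$, which no gain stabilizes.

For the last assertion, consider (a) without noise and with an infinite horizon. The set $\cK(\cU)$ is open, and it is bounded because $b<\q$ forces $e_+(k)\to\infty$ as $|k|\to\infty$. A stable closed loop $M$ has cost $(1+k^2)/(2|M|)$ in continuous time and $(1+k^2)/(1-M^2)$ in discrete time. The worst case is attained at one of $e_\pm(k)$, so $\phi$ is continuous on $\cK(\cU)$ and tends to infinity at its boundary. Hence $\Krob$ exists. Moreover, $2\q L(k)\ge\phi(k)-c(1+k^2)$, which is unbounded on $\cK(\cU)$.
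\end{proof}

\end{document}
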